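\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{d_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Learning polytrees with known skeleton by maximum likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choo, Yang, Bhattacharyya and Canonne proved that a polytree on $n$ variables with alphabet $\Sigma$, in-degree at most $d$ and known skeleton can be learned efficiently and properly, to KL divergence $\eps$, from $\tilde O(n|\Sigma|^{d+1}\log(1/\delta)/\eps)$ samples.
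We give a short, self-contained proof of their theorem.
The algorithm fills in every conditional probability table by the add-one rule and returns the orientation of highest likelihood.
The analysis rests on one identity, which splits the likelihood ratio of two polytrees with the same skeleton into likelihood ratios of stars.
It needs no mutual information tester, no orientation rules and no separate step for learning parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distribution learning, one receives independent samples from an unknown distribution $P$ and must describe a distribution close to it.
With $n$ variables this takes exponentially many samples unless $P$ has some structure.
\emph{Bayesian networks} provide such structure: $P$ is defined on a directed acyclic graph if $P(x)=\prod_v P(x_v\mid x_{\pi(v)})$, where $\pi(v)$ is the parent set of $v$.

Forgetting the directions of the arcs gives the \emph{skeleton} of the graph.
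The graph is a \emph{$d$-polytree} if its skeleton is a forest and no vertex has more than $d$ parents.
For $d=1$, the algorithm of \citet{CL68} learns $P$ by maximizing the likelihood, and \citet{BGPTV23} showed that its sample complexity is nearly optimal in $n$ and the accuracy $\eps$.
\citet{CYBC24} obtained the same dependence for every fixed $d$, provided that the skeleton is given.

Their proof has three parts.
The first is the conditional mutual information tester of \citet{BGPTV23}, whose analysis is a delicate case study of the empirical estimator.
The second is an orientation procedure in three phases, with arguments that two phases make no mistakes and that the mistakes of the third are cheap.
The last is a theorem on learning the parameters of a fixed graph.
\emph{Can one dispense with all three, and just maximize the likelihood?}

\paragraph{Contributions.}
We show that one can.
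This gives a new proof of the main theorem of \citet[Theorem~1]{CYBC24}, in the following form.

\begin{theorem}
\label{thm:main}
Let $P$ be a distribution on $\Sigma^n$ defined on a polytree $G^*$ of unknown maximum in-degree $d^*$.
There is an algorithm that takes the skeleton of $G^*$, a bound $d\ge d^*$ and $m$ samples from $P$, runs in time polynomial in $m$, $|\Sigma|^d$ and $n^d$, and returns a $d$-polytree distribution $\hat P$ with the following property.
For every $\eps>0$ and $\delta\in(0,1)$, we have $\kl(P\,\|\,\hat P)\le\eps$ with probability at least $1-\delta$, provided that
\[
m=\tilde\Omega\!\left(\frac{n}{\eps}\Big(|\Sigma|^{d+1}+\log\frac1\delta\Big)\right).
\]
\end{theorem}

The original statement has the product $|\Sigma|^{d+1}\log(1/\delta)$ in place of the sum, so it follows from Theorem~\ref{thm:main} (reading $\log(1/\delta)$, as usual, as at least a constant).
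In both statements the tilde hides factors polylogarithmic in $n$, $|\Sigma|^{d+1}$, $1/\eps$ and $\log(1/\delta)$.
We assume neither faithfulness nor positivity of $P$, and out-degrees are arbitrary.
The only probabilistic tools that we take for granted are Markov's inequality and the union bound.

\subsection{Overview of algorithm and analysis}

For each vertex and each set of at most $d$ of its neighbors, the algorithm estimates a conditional probability table by the add-one rule.
Every orientation of the skeleton with in-degree at most $d$ then defines a distribution.
Dynamic programming finds the one under which the samples are most likely.

The classical analysis of maximum likelihood says that a log-likelihood ratio with a small sample mean has a small expectation (Lemma~\ref{lem:lr}).
It loses a factor equal to the size of the log-ratio.
For whole networks this size can be of order $n$, which leads to a bound of order $n^2/\eps$.
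We would rather apply the argument at each vertex separately.
Comparing the two tables at a vertex does not work, however.
When the parent sets differ, their quotient is not a likelihood ratio, and its logarithm can have a large negative mean that is cancelled at another vertex.

The remedy is to complete the table at $v$ to a distribution on the star formed by $v$ and its neighbors.
We draw each proposed parent $u$ from the true marginal $P(x_u)$, and each proposed child $u$ from the true conditional $P(x_u\mid x_v)$.
An arc $u\to v$ thus adds the factor $P(x_u)$ at $v$ and the factor $P(x_v\mid x_u)$ at $u$.
Their product is $P(x_u,x_v)$, \emph{whichever way the arc points}.
So the added factors cancel when we compare two orientations, and the global log-likelihood ratio is exactly a sum of $n$ local ones.
The classical argument applies to each of these with only a polylogarithmic loss.

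\subsection{Other related work}

\citet{RP87} showed how to recover a non-degenerate polytree from its exact distribution.
Without the skeleton, finding the best polytree for arbitrary data is NP-hard \citep{Das99}; see \citet{HSS26} for recent algorithms.
\citet{WGTAB24} adapted the method of \citet{CYBC24} to Gaussian polytrees.
\citet{SST25} gave improved testers for conditional mutual information through a reduction to Hellinger distance.

The closest work on the algorithmic side is that of \citet{BGGSV24}, and we claim no novelty for the algorithm.
They combine add-one tables, computed from a separate batch of samples, with dynamic programming over the orientations of a known chordal skeleton.
Using online learning, they obtain an improper learner with $\tilde O(n|\Sigma|^{d+1}/(\eps\delta))$ samples in the realizable case, and a proper agnostic learner with $\tilde O(n^3/(\eps^2\delta^2)+n|\Sigma|^{d+1}/\eps)$ samples.
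They also note that maximizing the likelihood gives a bound comparable to the second one.
These bounds do not yield Theorem~\ref{thm:main}.
Dynamic programming for optimal networks inside a graph of bounded treewidth appears earlier in \citet{OS13}.

Our analysis also has antecedents.
Lemma~\ref{lem:lr} is a version of two inequalities of \citet{WS95}, and its use with a union bound follows \citet{BC91}.
The fact that pairwise terms do not depend on the orientation is used, for mutual information, by both \citet{CL68} and \citet{CYBC24}.
Our identity is a pointwise form of that cancellation, and a variant of the junction tree formula \citep{Lau96} with stars as clusters and edges as separators.
\citet{DP17} compare Bayesian networks through Hellinger distances on small neighborhoods.
What we add is the completion of \emph{estimated} tables by \emph{true} marginals and conditionals, which makes each local term a log-likelihood ratio that depends on only one estimated table.

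\subsection{Outline of paper}

Section~\ref{sec:prelims} fixes notation and states two standard tools.
Section~\ref{sec:main} gives the algorithm, the identity and the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} discusses the limits of the method.
Appendix~\ref{sec:appendix} contains all remaining proofs, including those of the standard tools.

\section{Preliminaries and tools from previous work}
\label{sec:prelims}

\subsection{Preliminary notions and notation}

Let $V$ be the set of $n$ variables, and put $k=|\Sigma|$ and $K=k^{d+1}$.
We take $k\ge2$ and $d\ge1$.
Logarithms are natural, and $z_+=\max\{z,0\}$.
The samples are $X^{1},\dots,X^{m}$.
For a function $Z$ on the support of $P$, we write $\E Z=\sum_{x:P(x)>0}P(x)Z(x)$.

\subsection{Probability distribution definitions}

We write $P(x_S)$ and $P(x_v\mid x_S)$ for marginals and conditionals of $P$.
Conditionals on events of probability zero are taken to be uniform.
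The KL divergence is $\kl(P\,\|\,Q)=\E\log(P/Q)$.

A log-likelihood ratio $Z=\log(P/Q)$ satisfies $\E e^{-Z}\le1$.
This property lets us bound its expectation by its sample mean.

\begin{lemma}[cf.\ \citealp{WS95}]
\label{lem:lr}
Let $Z$ be a fixed real function on the support of $P$ with $\E e^{-Z}\le1$.
Let $L\ge0$ and $\beta\in(0,1)$.
With probability at least $1-\beta$,
\[
\E Z\le\frac{L+3}{m}\left(\sum_{i=1}^m Z(X^i)+2\log\frac1\beta\right)+\E(Z-L)_+\;.
\]
\end{lemma}

\subsection{Graphical notions}

Let $T=(V,E)$ be the skeleton of $G^*$, let $N(v)$ be the set of neighbors of $v$ in $T$, and let $\pi(v)$ be the set of parents of $v$ in $G^*$.
The candidate parent sets of $v$ form the family $\cS_v=\{S\subseteq N(v):|S|\le d\}$, which has at most $n^d$ members.
A \emph{$d$-orientation} is an orientation $G$ of $T$ whose parent sets $\pi_G(v)$ all have size at most $d$.
Every $d$-orientation is a $d$-polytree, and $G^*$ is one of them.

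In a polytree, the parents of $v$ are independent, and each child of $v$ is independent of the other neighbors given $v$.
We use this in the following form.

\begin{fact}
\label{fact:star}
The marginal of $P$ on $\{v\}\cup N(v)$ is
\[
P(x_v\mid x_{\pi(v)})\prod_{u\in\pi(v)}P(x_u)\prod_{u\in N(v)\setminus\pi(v)}P(x_u\mid x_v)\;.
\]
\end{fact}

\section{Maximizing the likelihood given a skeleton and degree bound}
\label{sec:main}

\subsection{Algorithm}

A \emph{table} $q$ consists of a vertex $v$, a set $S\in\cS_v$ and a conditional distribution $q(x_v\mid x_S)$.
The true table at $v$ is $p_v=P(x_v\mid x_{\pi(v)})$.

\medskip
\noindent\textbf{Algorithm 1.}
The input is $T$, $d$ and the samples.
\begin{enumerate}
\item For each $v\in V$ and $S\in\cS_v$, let $c(a,s)$ count the samples with $x_v=a$ and $x_S=s$, and let $c(s)=\sum_a c(a,s)$.
Form the add-one table
\begin{equation}
\label{eq:addone}
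\hat q_{v,S}(a\mid s)=\frac{c(a,s)+1}{c(s)+k}\;.
\end{equation}
\item For a $d$-orientation $G$, write $Q_G(x)=\prod_v\hat q_{v,\pi_G(v)}(x_v\mid x_{\pi_G(v)})$.
Find a $d$-orientation $\hat G$ that maximizes $\prod_{i}Q_G(X^i)$, and return $\hat P=Q_{\hat G}$.
\end{enumerate}

Both steps use the same samples.
The second is a routine dynamic program on the forest $T$.

\begin{lemma}
\label{lem:time}
Algorithm~1 can be implemented in time polynomial in $m$, $k^d$ and $n^d$.
\end{lemma}

\subsection{Analysis}

We begin by completing each table to a distribution.
The completion involves the unknown $P$ and is used only in the analysis.

\begin{definition}[Star of a table]
The \emph{star} of a table $q(x_v\mid x_S)$ is
\[
R_q(x)=q(x_v\mid x_S)\prod_{u\in S}P(x_u)\prod_{u\in N(v)\setminus S}P(x_u\mid x_v)\;.
\]
If $q$ has positive entries, we set $Z_q=\log(R_{p_v}/R_q)$, which is finite on the support of $P$.
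\end{definition}

The star is a probability distribution on the variables $\{v\}\cup N(v)$: first draw those in $S$, then $v$, then the rest.
Note that $Z_q$ is determined by $P$ and the single table $q$.

\begin{lemma}[Star decomposition]
\label{lem:identity}
Let $G$ be a $d$-orientation, and let $Q=\prod_v q_v$, where $q_v$ is a table at $v$ with parent set $\pi_G(v)$ and positive entries.
On the support of $P$,
\[
\log\frac{P}{Q}=\sum_{v\in V}Z_{q_v}\;.
\]
\end{lemma}

\begin{proof}
An arc $u\to v$ of $G$ contributes $P(x_u)$ to the star at $v$ and $P(x_v\mid x_u)$ to the star at $u$.
The same is true for $G^*$ and the true tables.
Hence
\[
\prod_v R_{q_v}(x)=Q(x)\prod_{\{u,v\}\in E}P(x_u,x_v)
\qquad\text{and}\qquad
\prod_v R_{p_v}(x)=P(x)\prod_{\{u,v\}\in E}P(x_u,x_v)\;.
\]
Divide the second equation by the first and take logarithms.
\end{proof}

\noindent\textbf{Example}\quad
Let $G^*$ be $u\to v\to w$, let $G$ be $u\to v\gets w$, and give $G$ the exact conditionals of a positive $P$.
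The tables at $w$ are $P(x_w\mid x_v)$ and $P(x_w)$, which may be far apart.
Yet both have the star $P(x_v,x_w)$, so the term at $w$ vanishes, as does the term at $u$.
The term at $v$ is $\log\frac{P(x_u,x_w)}{P(x_u)P(x_w)}$, the cost of treating $u$ and $w$ as independent.
\medskip

Next, each term of the decomposition is suited to Lemma~\ref{lem:lr} with a small $L$.
This holds even if $v$ has many neighbors, because all but $2d$ of them cancel from $R_{p_v}/R_q$.

\begin{lemma}
\label{lem:tail}
Let $L=(2d+1)\log(m+k)$.
If all entries of the table $q$ are at least $1/(m+k)$, then
\[
\E e^{-Z_q}\le1
\qquad\text{and}\qquad
\E(Z_q-L)_+\le\frac{2dk}{m}\;.
\]
\end{lemma}

Finally, since $G^*$ is among the candidates, the output fits the samples almost as well as $P$ does.

\begin{lemma}
\label{lem:fit}
For any samples in the support of $P$, we have $\sum_{i=1}^m\log\big(P(X^i)/\hat P(X^i)\big)\le nK$.
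\end{lemma}

The theorem now follows by summing over the vertices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is a $d$-polytree distribution, and Lemma~\ref{lem:time} bounds the running time.

Let $\cQ$ be the set of all tables that \eqref{eq:addone} can produce, over all $v$, all $S\in\cS_v$ and all data sets of size $m$.
This set does not depend on the samples drawn.
Given $v$ and $S$, such a table is determined by at most $K$ counts in $\{0,\dots,m\}$, so $|\cQ|\le n^{d+1}(m+1)^K$.
All its entries are at least $1/(m+k)$.
Put $\beta=\delta/|\cQ|$ and $L=(2d+1)\log(m+k)$.
By Lemmas~\ref{lem:lr} and~\ref{lem:tail} and a union bound, with probability at least $1-\delta$ every $q\in\cQ$ satisfies
\[
\E Z_q\le\frac{L+3}{m}\left(\sum_{i=1}^m Z_q(X^i)+2\log\frac1\beta\right)+\frac{2dk}{m}\;.
\]
Sum this over the $n$ tables of $\hat P$.
By Lemma~\ref{lem:identity}, their functions $Z_q$ add up to $\log(P/\hat P)$.
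So the left sides add up to $\kl(P\,\|\,\hat P)$, and by Lemma~\ref{lem:fit} the sample sums add up to at most $nK$.
Thus
\begin{equation}
\label{eq:explicit}
\kl(P\,\|\,\hat P)\le\frac nm\left[(L+3)\left(K+2\log\frac{n^{d+1}(m+1)^K}{\delta}\right)+2dk\right].
\end{equation}

It remains to solve for $m$.
Let $M=n(K+\log(1/\delta))/\eps$.
Since $d+1\le\log_2K$ and $dk\le K$, the right side of \eqref{eq:explicit} is $O\big(\eps\,(M/m)\log^3(nKm)\big)$.
This is at most $\eps$ whenever $m\ge C M\log^3\big(nK(M+1)\big)$, for a sufficiently large absolute constant $C$.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

We have shown that maximum likelihood with add-one tables attains the guarantee of \citet{CYBC24}.
A single inequality, \eqref{eq:explicit}, accounts for both the wrongly oriented edges and the errors in the tables.
Their $\Omega(n/\eps)$ lower bound shows that its dependence on $n$ and $\eps$ is optimal up to logarithmic factors.
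We have not optimized those factors.
With the other parameters fixed, \eqref{eq:explicit} asks for $O(\eps^{-1}\log^2(1/\eps))$ samples, whereas their tests need only one factor of $\log(1/\eps)$.

The argument uses realizability to identify $R_{p_v}$ with a marginal of $P$, and it uses the common skeleton to cancel the edge factors in Lemma~\ref{lem:identity}.
It therefore does not settle whether $d$-polytrees can be learned efficiently when the skeleton is unknown.

\appendix

\section{Deferred proofs}
\label{sec:appendix}

\subsection{The two standard tools}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
Put $y=Z/2$, $s=1-e^{-y}$ and $h=\E s$.
(For a log-likelihood ratio, $h$ is the squared Hellinger distance.)
The product $\prod_i e^{-Z(X^i)/2}$ has mean $(1-h)^m\le e^{-mh}$.
By Markov's inequality, with probability at least $1-\beta$ it is at most $e^{-mh}/\beta$, that is,
\[
2h\le\frac1m\left(\sum_{i=1}^m Z(X^i)+2\log\frac1\beta\right).
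\]
So it suffices to show that $\E Z\le2(L+3)h+\E(Z-L)_+$.

The inequalities $e^{-y}\ge1-y$ and $e^{y}\ge1+y$ give $s\le y\le s+sy$.
If $y\ge0$, then $s\ge0$ and $sy\le s(s+sy)=s^2(1+y)$.
If $y<0$, then $s<0$ and $sy\le s^2$.
In both cases $y\le s+s^2(1+y_+)$.
Since $s^2\le1$ whenever $Z>L$, we get
\[
Z\le2s+s^2(2+Z_+)\le2s+(L+2)s^2+(Z-L)_+\;.
\]
Now take expectations, using $\E s^2=2h-1+\E e^{-Z}\le2h$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:star}]
Deleting $v$ splits its tree into branches, one for each neighbor $u$, and the only edge leaving the branch of $u$ is $\{u,v\}$.
We can therefore generate the variables of this tree in the following order.
First generate the branches of the parents of $v$.
No arc enters them, so they are mutually independent, and each parent $u$ has law $P(x_u)$.
Next generate $x_v$ from $P(x_v\mid x_{\pi(v)})$.
Finally generate the branches of the children, one at a time.
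The only arc entering the branch of a child $u$ is $v\to u$.
So the law of $x_u$, given everything generated before its branch, depends only on $x_v$ and equals $P(x_u\mid x_v)$.
\end{proof}

\subsection{Algorithm analysis}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Compute the at most $n^{d+1}$ tables and their weights $w_v(S)=\prod_i\hat q_{v,S}(X^i_v\mid X^i_S)$.
We must maximize $\prod_v w_v(S_v)$ over all choices $S_v\in\cS_v$ that orient each edge in exactly one direction, meaning that $v\in S_u\Leftrightarrow u\notin S_v$ for all $\{u,v\}\in E$.
Root each tree of $T$, and let $D(v)$ be the set of neighbors of $v$ that are farther from the root.
Working up from the leaves, compute for each $S\in\cS_v$
\[
F_v(S)=w_v(S)\prod_{u\in D(v)}\max\big\{F_u(S'):S'\in\cS_u,\ v\in S'\Leftrightarrow u\notin S\big\}\;.
\]
Each maximum is over a nonempty set, since $\emptyset,\{v\}\in\cS_u$.
By induction, $F_v(S)$ is the largest possible product of weights over the subtree of $v$, subject to $S_v=S$.
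Maximizing at each root and tracing back the choices gives $\hat G$.
All quantities are rationals with $O(nm\log(m+k))$ bits, so the computation can be done exactly in the stated time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $q$ have vertex $v$ and parent set $S$.
By Fact~\ref{fact:star}, $R_{p_v}$ is the marginal of $P$ on $\{v\}\cup N(v)$.
So $\E e^{-Z_q}=\E[R_q/R_{p_v}]$ is the mass that $R_q$ gives to the support of $R_{p_v}$, which is at most $1$.

For the second claim, put $b=\log(m+k)$.
In $R_{p_v}/R_q$, cancel the factors of the neighbors outside $S\cup\pi(v)$, and bound the remaining factors of the numerator by $1$.
This gives
\[
Z_q(x)\le b+\sum_{u\in S}\log\frac1{P(x_u)}+\sum_{u\in\pi(v)\setminus S}\log\frac1{P(x_u\mid x_v)}\;.
\]
Call the terms of the two sums $Y_1,\dots,Y_r$, where $r\le2d$.
Each satisfies $\E e^{Y_j}\le k$, because the reciprocal of a probability mass function has mean equal to the size of its support (in the second sum, condition on $x_v$ first).
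Since $L=(2d+1)b$ and $z_+\le e^z$,
\[
\E(Z_q-L)_+\le\sum_{j=1}^r\E(Y_j-b)_+\le\sum_{j=1}^r\E e^{Y_j-b}\le\frac{2dk}{m+k}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
The samples are at least as likely under $\hat P$ as under $Q_{G^*}$, so it suffices to prove the bound for $Q_{G^*}$.
Fix $v$, and let $c$ denote the counts for $S=\pi(v)$.
Using $\log t\le t-1$,
\[
\sum_{i=1}^m\log\frac{p_v(X^i_v\mid X^i_S)}{\hat q_{v,S}(X^i_v\mid X^i_S)}
\le\sum_{a,s}\frac{c(a,s)}{c(a,s)+1}\,p_v(a\mid s)\big(c(s)+k\big)-m
\le\sum_s\big(c(s)+k\big)-m
=k^{|S|+1}\le K\;.
\]
Summing over $v$ completes the proof.
\end{proof}

\end{document}
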